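# List-Decodable Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation in a linear dynamical system whose measurements are each replaced by an adversary with probability $\eta$. Chen, Koehler, Moitra and Yau gave a filter for uniformly stable systems and $\eta<1/2$, and showed that a single estimate cannot follow the state at $\eta=1/2$. We ask how many estimates are needed.

For every detectable system, and every $\eta$ apart from at most two critical values, we determine the growth of the shortest list whose best entry has bounded mean squared error at time $T$. It is $\Theta(1)$, $\Theta(\log^*T)$, $\Theta(\log T)$ or $e^{\Theta(T)}$, with explicit thresholds. Lists of logarithmic size reach the critical rate of the oracle Kalman filter, which is told where the corruptions are. In contrast to static list-decodable estimation, no constant list size suffices for $\eta\ge1/2$, even for a random walk. There the optimal error is an iterated logarithm: at $\eta=1/2$, lists of size $1,2,3,\dots$ have error $\Theta(T),\Theta(\log T),\Theta(\log\log T),\dots$. For each fixed system our filters run in time polynomial in $T$.

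## 1 Introduction

### 1.1 Background

A linear dynamical system with known matrices $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d'\times d}$ generates states and measurements
$$x_t=Ax_{t-1}+w_t,\qquad y^*_t=Bx_t+v_t. \tag{1}$$
Under Gaussian noise the Kalman filter estimates $x_t$ optimally, but one bad measurement can move it arbitrarily far. Schick and Mitter [SM94] analyzed a filter for a vanishing fraction of outliers with known law. Chen, Koehler, Moitra and Yau [CKMY22] allowed an adversary to rewrite a random $\eta$ fraction of the measurements. They compete with the *oracle Kalman filter*, which knows which measurements are clean, with excess error of order $\log\log T$ offline and $\mathrm{polylog}(T)$ online.

Their theory stops at two barriers. At $\eta=1/2$ the adversary can simulate a second trajectory that is as convincing as the true one. For unstable $A$, even the oracle diverges above a critical rate [SSF+04].

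The usual response to ambiguity is to report several answers. Tracking systems maintain multiple hypotheses [Rei79]. In static list-decodable estimation [CSV17], a list of $O(1/(1-\eta))$ candidates typically contains an accurate one, however large the sample. A filter faces a different problem, because the adversary can keep starting new false tracks as time passes.

*How many hypotheses must a filter report in order to stay close to the state?*

### 1.2 Our Results

**The Corruption Model.** We use the model of [CKMY22], with any $\eta\in(0,1)$. Each time step is independently *clean* with probability $\alpha=1-\eta$, in which case the filter sees $y_t=y_t^*$. An adversary who knows everything chooses the other $y_t$.

**The Objective.** A list filter maps $y_0,\dots,y_T$ to a set $\Lambda$ of at most $L$ states. Define
$$\mathsf{Risk}_L(T)=\inf_{\text{filters}}\ \sup_{\text{adversaries}}\ \mathbb E\min_{z\in\Lambda}\|z-x_T\|_2^2,\qquad \mathsf{List}_V(T)=\min\{L:\mathsf{Risk}_L(T)\le V\}.$$
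Throughout, $(A,B)$ is detectable and $A$ has spectral radius at least one. For smaller spectral radius, the estimate $0$ already has bounded risk.

**Main Results.** The system enters through an explicit *instability exponent* $\gamma\ge0$, defined in (2). Typically $\gamma$ is twice the logarithm of the spectral radius. The oracle's critical corruption rate is $e^{-\gamma}$ [PS13]. Put
$$\psi(\eta)=(1-2\eta)\ln\frac{1-\eta}{\eta}\quad\text{for }\eta<\tfrac12,\qquad \psi(\eta)=0\quad\text{for }\eta\ge\tfrac12 .$$
Let $\lg u=\max(1,\ln u)$, let $\lg^{(h)}$ be its $h$-fold iterate, and let $\log^*T$ be the least $h$ with $\lg^{(h)}T=1$.

**Theorem 1.1.** *Fix the system, $\eta\in(0,1)$ and $V>0$. As $T\to\infty$:*

| Regime | $\mathsf{List}_V(T)$ |
|---|---|
| $\gamma<\psi(\eta)$ | $\Theta(1)$ |
| $\gamma=0$ and $\eta\ge1/2$ | $\Theta(\log^*T)$ |
| $\psi(\eta)<\gamma<\ln(1/\eta)$ | $\Theta(\log T)$ |
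| $\gamma>\ln(1/\eta)$ | $e^{\Theta(T)}$ |

*In the remaining cases, $\gamma=\psi(\eta)>0$ and $\gamma=\ln(1/\eta)$, the list size is unbounded. In the first three regimes a deterministic filter attains the bound with $T^{O(d)}$ arithmetic operations.*

Thus at every rate below the oracle's critical one, $O(\log T)$ hypotheses make up for not knowing where the corruptions are. Boundedly many hypotheses suffice exactly when $\gamma<\psi(\eta)$. For $A=1.1$ and $B=1$, bounded lists work up to $\eta\approx0.348$ and logarithmic lists up to $\eta\approx0.826$. A single estimate already fails above $\eta\approx0.219$ (Remark 5.5).

When the spectral radius is one, we determine what each additional entry buys.

**Theorem 1.2** (Informal, see Theorem 4.1). *Let $\eta\ge1/2$ and $k=\lfloor1/\alpha\rfloor$. For the noisily observed random walk and each fixed $L$,*
$$\mathsf{Risk}_L(T)=\Theta\big(\lg^{(h)}T\big),\qquad h=\Big\lfloor\frac{L-1}{k-1}\Big\rfloor .$$
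*For every system of spectral radius one, the risk is $(\lg^{(h)}T)^{\Theta(1)}$, with $k$ replaced by an explicit integer $K\ge k$. For large fixed $V$, $\mathsf{List}_V(T)=(K-1)\log^*T+O(1)$.*

Our lower bounds use only independent additive outliers with a time-varying law. Our upper bounds also apply to several targets with the same dynamics. Suppose each unlabeled measurement independently comes from each target with probability $\alpha$, and is otherwise adversarial clutter. Every target then sees an instance of our model, so one list tracks them all.

Our constants depend on the system, and our running time is polynomial only in fixed dimension, whereas that of [CKMY22] is polynomial in $d$. As in [SSF+04], we measure the error at a given time. The lower bounds make no claim about time averages.

### 1.3 Further Related Work

**Robust and Secure Filtering.** The closest work is [CKMY22]. Our nested windows extend its two-scale confidence band, and our lower bounds iterate the false-trajectory attack of its Appendix B.1. Other robust filters limit the influence of each measurement [Ruc10, DAS+24]. Secure estimation usually considers a fixed set of compromised sensors [FTD14, RMCJ19]. We know of no earlier list-size guarantees for filtering in the present model.

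**Intermittent Observations.** Sinopoli et al. [SSF+04] discovered the critical erasure rate. Mo and Sinopoli [MS10] computed it for nondegenerate systems, and Park and Sahai [PS13] in general. We take from [PS13] the exponent $\gamma$ and the idea of splitting time into residue classes. Our proofs do not use their theorem.

**List Decoding.** Lists originate in coding theory [Eli57] and entered learning through [BBV08, CSV17]. For regression see [KKK19, RY20, DKP+21]. Bounding a list by showing that large agreement sets must overlap is standard there (e.g. [DKP+21, Section 2]), and we use it within each time scale. The new behavior comes from the interaction of scales. Our way of combining them is related to Lepski's method [Lep91].

**Roadmap.** Section 2 defines the system parameters and explains the proofs. Section 3 collects the common tools. Section 4 treats spectral radius one. Section 5 treats unstable systems and completes Theorem 1.1.

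## 2 Technical Overview

### 2.1 Control Theory Basics

**Detectability.** Let $W\ne\{0\}$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus at least one. Let $P$ project onto $W$ along the stable subspace. Negative powers of $A$ always act on $W$, where their norms grow at most polynomially. Detectability means that $\ker B$ contains no nonzero $A$-invariant subspace of $W$.

**Periodicity.** Let $p$ be the least positive integer such that $(\lambda/\lambda')^p=1$ whenever $\lambda,\lambda'$ are eigenvalues of $A|_W$ whose ratio is a root of unity. For $0\le r<p$ put
$$N_r=\{e\in W: BA^{-j}e=0\text{ for all integers }j\equiv r \pmod p\}.$$
These are the directions invisible to one residue class of times. We have $A^pN_r=N_r$, and detectability gives $\bigcap_rN_r=\{0\}$.

**The Two Parameters.** Let $e$ be a complex eigenvector of $A^p$ with eigenvalue $\mu$, where $|\mu|\ge1$. Let $\ell(e)\in\{1,\dots,p\}$ count the residues $r$ with $BA^{-r}e\ne0$. Define
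$$\gamma=\max_e\frac{2\ln|\mu|}{\ell(e)}. \tag{2}$$
The spectral radius is at most $e^{\gamma/2}$, and it equals one exactly when $\gamma=0$.

With $k=\lfloor1/\alpha\rfloor$, let $K$ be the largest size of a set $X\subset W$ that meets at most $k$ cosets of each $N_r$. Then $k\le K\le k^p$.

If $p=1$, then $K=k$ and $e^{\gamma/2}$ is the spectral radius. This covers the random walk and the constant-velocity model. If $A$ permutes the coordinates cyclically and $B$ reads the first one [CKMY22, Appendix B.2], then $K=k^d$.

### 2.2 Our Techniques

**Abandoned Tracks Cannot Be Forgotten.** Consider a random walk with $\eta=1/2$. The adversary maintains two equally supported tracks at distance $\sqrt T$. For the last $c\ln T$ steps he stops supporting one and splits the other in two.

The abandoned track could be the true one if all those steps were corrupted. This has probability $T^{-c\ln2}$, and omitting the track would then cost $T$. For small $c$ it must stay on the list. A list of size two therefore misses one of the new tracks and pays $\ln T$. Repeating the maneuver in the last $c\ln\ln T$ steps defeats lists of size three, and so on.

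**Nested Windows.** The last $n$ measurements confine the state to $k$ clusters of radius $\mathrm{poly}(n)$, except with probability $e^{-cn}$. A window exponentially longer insures against this failure. Hence $\log^*T$ windows suffice. Nesting their plausible sets saves one entry per window, which matches the attack exactly.

**Where $\psi$ Comes From.** In an unstable scalar system, a track that branched off $n$ steps ago lies at squared distance $e^{\gamma n}$. A fully plausible main track uses an $\alpha$ fraction of the measurements and leaves $\eta$ for the branch. The probability that the true track has so little support is about $e^{-\psi(\eta)n}$.

If $\gamma>\psi(\eta)$, the branch must be listed, and the adversary can plant one at each of $\Omega(\log T)$ scales. If $\gamma<\psi(\eta)$, one well-supported track stands in for all the long scales. The filter then lists alternatives at only boundedly many scales, chosen from the data.

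**General Systems.** Two different states may explain many of the same measurements. A theorem on zeros of linear recurrences shows that, for a positive fraction of the measurements, the subspaces $N_r$ are the only source of this ambiguity.

## 3 Preliminaries

### 3.1 Generative Model

In (1), the vectors $x_0\sim\mathcal N(0,R^2I)$, $w_t\sim\mathcal N(0,\sigma^2I)$ and $v_t\sim\mathcal N(0,\tau^2I)$ are independent of each other and of the corruption coins, and $\sigma>0$.

Constants $C,c>0$ may change from line to line. They depend on the system, on $\eta$ and on fixed auxiliary parameters, but never on $T$, $L$ or the adversary. In upper bounds $\|\cdot\|$ is the maximum norm, which changes only constants. We write $D(\theta\|\alpha)$ for the relative entropy of Bernoulli laws, so that $\psi(\eta)=D(\eta\|\alpha)$ for $\eta<1/2$.

Set $w_0=x_0$, and set all states, noises and measurements at negative times to zero. Then (1) holds for every integer $t\le T$. We give negative times fresh coins, which have no effect on the data. Time $T-j$ is called *lag* $j$.

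The stable component $(I-P)x_t$ is a centered Gaussian with bounded covariance. For upper bounds it therefore suffices to estimate $\bar x=Px_T$.

### 3.2 Concentration Inequalities

Let $\nu_n=\sqrt n$ if $A$ is *uniformly stable*, meaning $\sup_{t\ge0}\|A^t\|<\infty$, and let $\nu_n=n^{d+1}$ otherwise. Put
$$\Delta_n=n^{2d+3}e^{\gamma n/2},\qquad J_r(m)=\{r+pi:0\le i<m\}.$$
The *agreement set* of $z\in W$ at scale $n$ and tolerance $s$ is
$$S_n(z;s)=\{0\le j<pn:\ \|y_{T-j}-BA^{-j}z\|\le s\nu_n\}.$$

**Lemma 3.1.** *(a) Except with probability $Ce^{-cs^2}$, the set $S_n(\bar x;s)$ contains every clean lag below $pn$. (b) $\mathbb E[\|\bar x\|^3;\ \|\bar x\|>\Delta_T]\le C$.*

*Proof.* Unrolling (1) gives
$$y^*_{T-j}-BA^{-j}\bar x=v_{T-j}+B(I-P)x_{T-j}-B\sum_{i<j}A^{i-j}Pw_{T-i}.$$
This is a centered Gaussian of standard deviation $O((1+j)^d)$. Its maximum norm over $j<pn$ thus has subgaussian norm $O(n^{d+1})$.

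If $A$ is uniformly stable, then $A|_W$ is diagonalizable with unimodular eigenvalues, so its negative powers are bounded too. Lévy's maximal inequality for the partial sums $\sum_{i<j}A^iPw_{T-i}$ then gives subgaussian norm $O(\sqrt n)$. The first two terms contribute $O(\sqrt{\lg n})$. This proves (a).

The Gaussian $\bar x$ has standard deviation $O(T^de^{\gamma T/2})$. So $\Pr(\|\bar x\|>\Delta_T)\le Ce^{-cT^2}$, and (b) follows from Cauchy–Schwarz. ∎

### 3.3 Zeros of Linear Recurrences

**Theorem 3.2** (Schmidt [Sch99]). *For every $d$ there is $Z$ with the following property. Let $(u_l)_{l\in\mathbb Z}$ be a complex linear recurrence sequence of order at most $d$, not identically zero, such that no ratio of distinct characteristic roots is a root of unity. Then $u_l=0$ for at most $Z$ values of $l$.*

**Lemma 3.3.** *Fix $\varepsilon>0$, let $n$ be large, and let $m\le n$. If $S_n(z;s)\cap S_n(z';s)$ contains at least $\varepsilon n$ lags of $J_r(m)$, then for some $0\le i<m$,*
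$$\operatorname{dist}\big(A^{-pi}(z-z'),N_r\big)\le Cs\nu_n .$$

*Proof.* Let $b=\lceil2(Z+1)/\varepsilon\rceil$, and take $I\subset\{0,\dots,b-1\}$ with $|I|>Z$. By the choice of $p$, each coordinate of $l\mapsto BA^{-r-pl}f$ either vanishes identically or satisfies Theorem 3.2. Hence the linear map $f\mapsto(BA^{-r-pl}f)_{l\in I}$ on $W$ has kernel exactly $N_r$. There are finitely many $I$ and $r$, so for all of them
$$\operatorname{dist}(f,N_r)\le C\max_{l\in I}\|BA^{-r-pl}f\| .$$

For $n\ge b$, cut $J_r(n)$ into at most $2n/b$ blocks of at most $b$ consecutive elements. Some block contains more than $Z$ of the common lags in $J_r(m)$. At each of these, $\|BA^{-j}(z-z')\|\le2s\nu_n$. Let $r+pi$ be the first of them, and apply the display to $f=A^{-pi}(z-z')$. ∎

### 3.4 A Change of Measure

A *decoy* is a deterministic sequence $z_0=0,z_1,\dots,z_T$ in $\mathbb R^d$. Its *inputs* are $u_t=z_t-Az_{t-1}$. A *schedule* is a sequence $\Pi_0,\dots,\Pi_T$ of finitely supported laws on $\mathbb R^{d'}$. The *share* of the decoy at time $t$ is $\Pi_t(\{Bz_t\})$.

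For $\beta>1$ let $D_\beta(\mathbb Q\|\mathbb P)=\frac1{\beta-1}\ln\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^\beta$ be the Rényi divergence. Put $\varphi_\beta(b)=D_\beta(\mathrm{Ber}(b)\|\mathrm{Ber}(\alpha))$ for $b<\alpha$, and $\varphi_\beta(b)=0$ otherwise. The likelihood ratio here is at most $1/\eta$, so $\varphi_\beta\le\ln(1/\eta)$. As $\beta\downarrow1$, $\varphi_\beta(b)$ tends to $\varphi(b)=D(b\|\alpha)\mathbf 1\{b<\alpha\}$. Note that $\varphi(\eta)=\psi(\eta)$. Define
$$\operatorname{cost}(z)=\frac{\beta}{2\sigma^2}\sum_t\|u_t\|_2^2+\sum_t\varphi_\beta\big(\Pi_t(\{Bz_t\})\big).$$

**Lemma 3.4.** *Fix a schedule and a finite family of more than $L$ decoys. Suppose the open Euclidean balls of radii $\rho(z)>0$ about their endpoints $z_T$ are disjoint. Then*
$$1\le\sum_z\Big(\mathsf{Risk}_L(T)\,\frac{e^{\operatorname{cost}(z)}}{\rho(z)^2}\Big)^{1-1/\beta}.$$

*Proof.* Fix a filter with worst-case risk $\mathcal R$. Draw $(x_0,w,v)$ from the model, draw independent offsets $o_t\sim\Pi_t$, and give the filter $y_t=Bx_t+v_t+o_t$. Its list misses at least one of the balls about the points $x_T+z_T$. So the probabilities of these misses sum to at least one.

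Fix a decoy $z$. The same data can be written
$$y_t=B(x_t+z_t)+v_t+o'_t,\qquad o'_t=o_t-Bz_t,$$
and $x+z$ is the trajectory driven by $w+u$. Let $\mathbb Q$ be the law of $(x_0,w+u,v,o')$.

Obtain $\mathbb P$ from $\mathbb Q$ by two changes. First, center the process noise. Second, whenever $\Pr(o'_t=0)<\alpha$, raise this probability to $\alpha$, keeping the conditional law given $o'_t\ne0$. Under $\mathbb P$ each $o'_t$ has a law of the form $\alpha\delta_0+\eta H_t$, so $\mathbb P$ is produced by a legal adversary. By Markov's inequality, the event $\mathcal E$ that the list is at distance at least $\rho(z)$ from the final state has $\mathbb P(\mathcal E)\le\mathcal R/\rho(z)^2$.

Rényi divergence adds over independent coordinates, so $D_\beta(\mathbb Q\|\mathbb P)=\operatorname{cost}(z)$. Hölder's inequality gives $\mathbb Q(\mathcal E)\le(e^{\operatorname{cost}(z)}\mathbb P(\mathcal E))^{1-1/\beta}$. Sum over $z$ and take the infimum over filters. ∎

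## 4 Iterated-Logarithmic Risk at Spectral Radius One

In this section $\gamma=0$ and $\eta\ge1/2$. Thus $K\ge k\ge2$ and $\Delta_n=n^{2d+3}$.

**Theorem 4.1.** *Let $h=\lfloor(L-1)/(K-1)\rfloor$.*

*(a) Some filter with list size $L$ has $\mathbb E\operatorname{dist}(x_T,\Lambda)^3\le C(\lg^{(h)}T)^C$ against every adversary.*

*(b) If $A$ is uniformly stable and $p=1$, then $\mathsf{Risk}_L(T)\le C\lg^{(h)}T$.*

*(c) $\mathsf{Risk}_L(T)\ge c\lg^{(h)}T$ whenever $\lg^{(h)}T\ge C$.*

### 4.1 Plausible States in One Window

Fix $\alpha'$ with $1/(k+1)<\alpha'<\alpha$, and define
$$F_n(s)=\{z\in W:|S_n(z;s)\cap J_r(n)|\ge\alpha'n\text{ for every }r\},\qquad F_n=F_n(\lceil\sqrt n\rceil).$$
By Hoeffding's inequality and Lemma 3.1,
$$\Pr(\bar x\notin F_n(s))\le Ce^{-cs^2}\qquad(1\le s\le\lceil\sqrt n\rceil). \tag{3}$$

**Lemma 4.2.** *The following hold for large $n$ and arbitrary data.*

*(i) Among any $K+1$ points of $F_n$, two are within distance $\Delta_n$.*

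*(ii) Suppose $A$ is uniformly stable and $p=1$. There is a constant $C_1$ such that, if $z_i\in F_n(s_i)$ for $0\le i\le k$, then $\|z_i-z_{i'}\|\le C_1\max(s_i,s_{i'})\sqrt n$ for some $i\ne i'$.*

*Proof.* By inclusion–exclusion, among $k+1$ subsets of $J_r(n)$ of size at least $\alpha'n$, two share at least $\varepsilon n$ elements, where $\varepsilon=((k+1)\alpha'-1)/(k+1)^2$. In case (ii) we have $N_0=\{0\}$, so Lemma 3.3 and uniform stability give the claim.

For (i), take $z_0,\dots,z_K\in F_n$ and fix $r$. For $i\le n$, the map $A^{pi}$ preserves $N_r$ and has norm $O(n^{d-1})$. So by Lemma 3.3, any $k+1$ of the points include two whose difference is within $u=Cn^{2d+1}$ of $N_r$. A maximal subfamily containing no such pair has at most $k$ members. This gives a map $\pi_r$ on $\{0,\dots,K\}$ that takes at most $k$ values and satisfies
$$\operatorname{dist}(z_i-z_{\pi_r(i)},N_r)\le u\quad\text{for all }i .$$

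Consider the linear map on $W^{K+1}$ sending $(z_i)_i$ to $(z_i-z_{\pi_r(i)}\bmod N_r)_{i,r}$. Only finitely many such maps can occur. Hence its kernel contains a tuple $(z'_i)$ with $\|z_i-z_i'\|\le Cu$ for all $i$. The set $\{z'_i\}$ meets at most $k$ cosets of each $N_r$, so it has at most $K$ elements. Two of the $z'_i$ therefore coincide, and the corresponding $z_i$ are within $2Cu\le\Delta_n$. ∎

### 4.2 Nested Windows

*Proof of Theorem 4.1(a).* Let $b$ be a large constant. Set $n_0=T$ and $n_i=\lceil b\ln(n_{i-1}+2)\rceil$. For $i\ge1$ we have $n_i\ge b$, so Lemma 4.2 applies at these scales.

Let $g\le h$ be the largest index such that $n_i\le n_{i-1}/2$ for all $1\le i\le g$. If $g<h$, then $n_g\le C$. Also, induction gives $n_i\le M\lg^{(i)}T$ for all $i$, provided $M\ge b\ln(3M)+b+1$. In either case
$$n_g\le C\lg^{(h)}T. \tag{4}$$

Put $G_0=\{z\in W:\|z\|\le\Delta_T\}$ and $G_i=G_{i-1}\cap F_{n_i}$. The filter is as follows.

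1. Start with an empty list.
2. For $i=g,g-1,\dots,1$: while some $z\in G_i$ is farther than $\Delta_{n_i}$ from every listed point, add it.
3. If the list is still empty, add $0$.

Every point listed before round $i$ lies in $G_i$. By Lemma 4.2(i), the round adds at most $K-1$ points if the list was nonempty, and at most $K$ otherwise. So $|\Lambda|\le1+g(K-1)\le L$.

If $\bar x\in G_i$, where $0\le i\le g$, the error is at most $2\Delta_{n_i}$. If $\bar x\notin G_0$, it is at most $2\|\bar x\|$. Splitting according to the last $G_i$ that contains $\bar x$, and using Lemma 3.1(b), we get
$$\mathbb E\operatorname{dist}(\bar x,\Lambda)^3\le8\Delta_{n_g}^3+8\sum_{i=1}^g\Delta_{n_{i-1}}^3\Pr(\bar x\notin F_{n_i})+C. \tag{5}$$
By (3), the $i$th probability is at most $Cn_{i-1}^{-cb}$, where $c$ does not depend on $b$. For large $b$ the $i$th summand is at most $C/n_{i-1}$. The scales decrease geometrically, so the sum is bounded. Now apply (4). ∎

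*Proof of Theorem 4.1(b).* If $g=0$, the list $\{0\}$ has risk $O(T)=O(n_g)$. Otherwise write $n=n_g$ and replace round $g$ by subrounds $s=1,\dots,\lceil\sqrt n\rceil$. In subround $s$, while some $z\in G_{g-1}\cap F_n(s)$ is farther than $C_1s\sqrt n$ from every listed point, add it.

By Lemma 4.2(ii), these subrounds add at most $k=K$ points in total, all in $G_g$. The bound on the list size is therefore unchanged.

If $\bar x\in G_g$, the error is at most $C_1s^*\sqrt n$, where $s^*$ is the least positive integer with $\bar x\in F_n(s^*)$. By (3), this event contributes $O(n)$ to the mean squared error. Its complement contributes $O(1)$, as in (5). ∎

### 4.3 Nested Decoys

*Proof of Theorem 4.1(c).* On $W$ write $A=A_sU$, where $A_s$ is semisimple, $U$ is unipotent, and the two commute. All integer powers of $A_s$ are bounded. The unipotent part $U^p$ of $A^p$ is a polynomial in $A^p$, and $U=\exp(p^{-1}\log U^p)$ is a polynomial in $U^p$. Hence $U$ preserves every $N_r$. Let $X$ attain the maximum in the definition of $K$, translated so that $0\in X$.

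*Stages.* Set $n_0=T$, $n_{i+1}=\lfloor\frac12\ln n_i\rfloor$ for $i<h$, and $n_{h+1}=0$. Since $\lg^{(h)}T$ is large, induction gives $n_i\ge\frac14\lg^{(i)}T$ for $i\le h$. Stage $i$ consists of the lags in $[n_{i+1},n_i)$.

*Decoys.* For $0\le i\le h$ and $e\in X$, let $z^{i,e}$ have input $n_i^{-1/2}A_s^{-l}e$ at each lag $l$ of stage $i$, and no other inputs. The squared norms of its inputs sum to $O(1)$, and
$$z^{i,e}_{T-j}=n_i^{-1/2}A^{-j}\sum_{l\in\text{stage }i,\ l\ge j}U^le. \tag{6}$$
Every $z^{i,0}$ is the zero decoy. In all there are $1+(h+1)(K-1)>L$ decoys.

*Schedule.* If $j\equiv r\pmod p$ and $e-e'\in N_r$, then (6) gives $Bz^{i,e}_{T-j}=Bz^{i,e'}_{T-j}$. So the set $\{Bz^{i,e}_{T-j}:e\in X\}$ has at most $k$ elements. For $j$ in stage $i$, let $\Pi_{T-j}$ be uniform on this set. Let $\Pi_0=\delta_0$.

The zero decoy always has share at least $1/k\ge\alpha$. So does $z^{i,e}$ during stage $i$, and also at earlier times, when it vanishes. Take $\beta=2$. Since $\ln(1/\eta)\le1$, the zero decoy has cost $0$ and
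$$\operatorname{cost}(z^{i,e})\le C+n_{i+1}.$$
This is at most $C+\frac12\ln n_i$ for $i<h$, and at most $C$ for $i=h$.

*Separation.* For nonzero $f\in X-X$, the sum $\sum_{l<n}U^lf$ is a nonconstant polynomial in $n$ of degree at most $d$. All the $n_i$ with $i\le h$ are large, and $n_{i+1}\le\ln n_i$. Hence, for $e\ne e'$,
$$c\sqrt{n_i}\le\|z_T^{i,e}-z_T^{i,e'}\|_2\le Cn_i^d .$$
Endpoints from later stages have norm at most $C(\ln n_i)^d$, which is negligible beside $\sqrt{n_i}$. We may therefore take radius $c\sqrt{n_i}$ for the nonzero decoys of stage $i$, and $c\sqrt{n_h}$ for the zero decoy.

Lemma 3.4 now gives
$$1\le C\,\mathsf{Risk}_L(T)^{1/2}\Big(n_h^{-1/2}+\sum_{i<h}n_i^{-1/4}\Big).$$
Since $n_i\ge e^{2n_{i+1}}$, the sum is at most $\sum_{n\ge n_h}e^{-n/2}\le Cn_h^{-1/2}$. Thus $\mathsf{Risk}_L(T)\ge cn_h\ge c\lg^{(h)}T$. ∎

## 5 Phase Transitions for Unstable Systems

We now allow any $\gamma\ge0$ and $\eta\in(0,1)$.

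**Theorem 5.1.**

*(a) If $\gamma<\psi(\eta)$, then for some $q>2$ a filter with list size $C$ has $\mathbb E\operatorname{dist}(x_T,\Lambda)^q\le C$.*

*(b) If $\gamma<\ln(1/\eta)$, then for some $q>2$ and every $1\le n\le T$, a filter with list size $C(1+\ln(T/n))$ has $\mathbb E\operatorname{dist}(x_T,\Lambda)^q\le e^{Cn}$.*

*(c) If $\gamma>\psi(\eta)$, there is a constant $M$ such that $\mathsf{Risk}_L(T)\ge c\exp(cT/M^L)$ whenever $T\ge pM^L$.*

*(d) If $\gamma>\ln(1/\eta)$, then $\mathsf{Risk}_L(T)\ge cL^{-4}e^{cT}$ for $T\ge p$.*

*(e) For every $\eta<1/2$ and every $L$ there is $\gamma_L<\psi(\eta)$ such that $\mathsf{Risk}_L(T)$ grows exponentially for all systems with $\gamma>\gamma_L$.*

Parts (b) and (c) show that, in the third regime of Theorem 1.1, the logarithm of the risk decays geometrically with $L$. Part (e) shows that no single list size serves the whole first regime.

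### 5.1 Staircases

A *staircase of size $n$* is a set of lags $\bigcup_rJ_r(m_r)$ with $\sum_rm_r=n$. There are at most $(n+1)^p$ of them. Write $S_n(z)=S_n(z;n)$. For $0<\theta<\alpha$ let
$$F_n^\theta=\{z\in W: S_n(z)\text{ contains at least }\theta n\text{ lags of every staircase of size }n\}.$$
By the Chernoff bound and Lemma 3.1,
$$\Pr(\bar x\notin F_n^\theta)\le(n+1)^pe^{-nD(\theta\|\alpha)}+Ce^{-cn^2}. \tag{7}$$

**Lemma 5.2.** *Fix $\varepsilon>0$ and let $n$ be large. Suppose $\sum_rm_r\le n$, and $S_n(z)\cap S_n(z')$ contains at least $\varepsilon n$ lags of $J_r(m_r)$ for every $r$. Then $\|z-z'\|\le\Delta_n$.*

*Proof.* Put $f=z-z'$. Lemma 3.3 gives $i_r<m_r$ with $\operatorname{dist}(A^{-pi_r}f,N_r)\le Cn^{d+2}$.

Complexify all spaces. Let $P_\mu$ be the spectral projection of $A^p|_W$ onto its generalized eigenspace $W_\mu$. It is a polynomial in $A^p$, so $A^{pi_r}P_\mu$ preserves $N_r$. Therefore
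$$\operatorname{dist}(P_\mu f,N_r)\le Cn^{2d+2}|\mu|^{i_r}.$$

Let $\ell$ be the minimum of $\ell(e)$ over the eigenvectors in $W_\mu$, and let $I=\{r:i_r\le n/\ell\}$. Fewer than $\ell$ residues lie outside $I$. The subspace $W_\mu\cap\bigcap_{r\in I}N_r$ is $A^p$-invariant. If it were nonzero, it would contain an eigenvector with $\ell(e)<\ell$. So it is zero, and $\max_{r\in I}\operatorname{dist}(\cdot,N_r)$ is a norm on $W_\mu$. There are finitely many choices of $I$, whence
$$\|P_\mu f\|\le Cn^{2d+2}|\mu|^{n/\ell}\le Cn^{2d+2}e^{\gamma n/2}.$$
Sum over $\mu$. ∎

**Lemma 5.3.** *Fix $\theta,\theta'\in(0,\alpha)$. For large $n$ and arbitrary data:*

*(i) A subset of $F_n^\theta$ with pairwise distances exceeding $\Delta_n$ has at most $C$ points.*

*(ii) If $\theta+\theta'>1$, then every $z\in F_n^\theta$ is within $\Delta_n$ of every $z'\in F_n^{\theta'}$.*

*Proof.* Suppose a set $S$ contains at least $\zeta n$ lags of every staircase of size $n$, where $n>2p/\zeta$. Let $m_r$ be least with $|S\cap J_r(m_r)|\ge\zeta n/(2p)$. It exists because $J_r(n)$ is a staircase. We claim that $\sum_rm_r\le n$. Otherwise $\bigcup_rJ_r(m_r)$ contains a staircase of size $n$, and by minimality that staircase has at most $\zeta n/2+p<\zeta n$ lags in $S$.

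For (ii), apply this claim to $S_n(z)\cap S_n(z')$ with $\zeta=\theta+\theta'-1$, and use Lemma 5.2.

For (i), apply it to each $S_n(z)$ with $\zeta=\theta$, obtaining numbers $m_r(z)$. The product set $\prod_r\big(S_n(z)\cap J_r(m_r(z))\big)$ has density at least $\delta=(\theta/2p)^p$ in $\prod_rJ_r(n)$. By inclusion–exclusion, among $M=\lceil2/\delta\rceil$ such sets two have an intersection of density at least $M^{-2}$. That intersection is a product, so each of its factors has density at least $M^{-2}$. Lemma 5.2, with $m_r=m_r(z)$, puts the two points $z,z'$ within $\Delta_n$. ∎

### 5.2 The Two Filters

Choose $\theta\in(0,\alpha)$ with $D(\theta\|\alpha)>\gamma$. Under the hypothesis of (b), any small $\theta$ works. Under that of (a), we can and do take $\theta>\eta$. Then fix $q\in(2,3]$ and $\varepsilon>0$ with
$$q(1+\varepsilon)\gamma/2<D(\theta\|\alpha). \tag{8}$$

Let $n_*$ be a large constant. For $T<n_*$ we output $\{0\}$. Otherwise choose a set of integer *scales* in $[n_*,T]$ that includes both endpoints, has consecutive ratios at most $1+\varepsilon$, and has $O(1)$ members in each interval $[u,2u]$.

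For each scale $n$, let $\Lambda_n$ be a maximal subset of $F_n^\theta$ with pairwise distances exceeding $\Delta_n$. By Lemma 5.3(i) it has $O(1)$ points. Say that a list *covers* scale $n$ if every point of $F_n^\theta$ is within $\Delta_n$ of it. By maximality, $\Lambda_n$ does.

**Lemma 5.4.** *Suppose $\Lambda$ contains $0$ and covers all scales $n\ge n'$, where $n'\in[n_*,T]$ may depend on the data. Then*
$$\mathbb E\operatorname{dist}(\bar x,\Lambda)^q\le C+\mathbb E\,\Delta_{(1+\varepsilon)n'}^q .$$

*Proof.* Let $N$ be the largest scale with $\bar x\notin F_N^\theta$, or $0$ if there is none. By (7) and (8),
$$\mathbb E\,\Delta^q_{(1+\varepsilon)N}\le\sum_n\Delta^q_{(1+\varepsilon)n}\Pr(\bar x\notin F_n^\theta)\le C.$$

If $N<T$, let $n$ be the least scale with $n>N$ and $n\ge n'$. Then $\bar x\in F_n^\theta$, so the error is at most $\Delta_n$. Moreover $n\le(1+\varepsilon)\max(N,n')$.

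If $N=T$, the error is at most $\|\bar x\|$. Either this is at most $\Delta_T\le\Delta_{(1+\varepsilon)N}$, or it is accounted for by Lemma 3.1(b). ∎

*Proof of Theorem 5.1(b).* Put $n'=\max(n,n_*)$. Output $0$ together with the sets $\Lambda_m$ for all scales $m\ge n'$, and apply Lemma 5.4. ∎

*Proof of Theorem 5.1(a).* Since $\theta>\eta$, we can fix $\theta'\in(1-\theta,\alpha)$. Fix $\delta\in(0,1)$ with $\delta q(1+\varepsilon)\gamma/2<D(\theta'\|\alpha)$. The filter is as follows.

1. Find the least scale $\hat n$ for which some $\hat z\in W$ lies in $F_n^{\theta'}$ at every scale $n>\hat n$. The scale $T$ always qualifies.
2. Output $0$, $\hat z$, and the sets $\Lambda_n$ for the scales $n\in[\delta\hat n,\hat n]$.

The list has $O(1)$ entries. By Lemma 5.3(ii), the single point $\hat z$ covers every scale above $\hat n$. So Lemma 5.4 applies with $n'=\max(n_*,\delta\hat n)$.

Let $N'$ be the largest scale with $\bar x\notin F_{N'}^{\theta'}$, or $0$ if there is none. The true state is a candidate in step 1, so $\hat n\le\max(n_*,N')$. By (7) and the choice of $\delta$,
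$$\mathbb E\,\Delta^q_{(1+\varepsilon)n'}\le C+\sum_n\Delta^q_{(1+\varepsilon)\delta n}\Pr(\bar x\notin F_n^{\theta'})\le C. \qquad ∎$$

### 5.3 Lower Bounds

Here $\gamma>0$. Let $e$, $\mu$ and $\ell=\ell(e)$ attain (2), with $e$ scaled so that $f=\operatorname{Re}e\ne0$. For an integer $1\le n\le T/p$, define the decoy
$$z^{(n)}_{T-j}=|\mu|^nA^{-j}f\quad(0\le j<pn),\qquad z^{(n)}_{T-j}=0\quad(j\ge pn).$$
It has one nonzero input. This input has norm $O(1)$, since $A^{-pn}f=\operatorname{Re}(\mu^{-n}e)$. The endpoint is $|\mu|^nf$, and $|\mu|^{2n}=e^{\gamma\ell n}$. Outside $\ell$ fixed residue classes of lags, all these decoys have output $Bz_t=0$.

Take integers $0=n_0<n_1<\dots<n_L\le T/p$, put $s_i=n_i-n_{i-1}$, and take $b_1,\dots,b_L\in(0,1)$. We use the zero decoy and $z^{(n_1)},\dots,z^{(n_L)}$. At lags in $[pn_{i-1},pn_i)$ the schedule gives mass $b_i$ to the output of $z^{(n_i)}$ and mass $1-b_i$ to zero. At larger lags it is $\delta_0$.

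Since $|\mu|>1$, we may take radius $c|\mu|^{n_i}$ for $z^{(n_i)}$ and radius $c|\mu|^{n_1}$ for the zero decoy. Give the latter the index $0$. Shares differ from one in only $\ell$ residue classes, so the $i$th decoy has $e^{\operatorname{cost}}/\rho^2\le Ce^{-\ell\Gamma_i}$, where
$$\begin{aligned}
\Gamma_0&=\gamma n_1-\sum_{l\ge1}s_l\varphi_\beta(1-b_l),\\
\Gamma_i&=\gamma n_i-n_{i-1}\ln\tfrac1\eta-s_i\varphi_\beta(b_i)-\sum_{l>i}s_l\varphi_\beta(1-b_l)\qquad(i\ge1).
\end{aligned}$$
The three subtracted terms in $\Gamma_i$ account for the times after, during and before the period in which the schedule supports $z^{(n_i)}$. Lemma 3.4 gives
$$1\le C\,\mathsf{Risk}_L(T)^{1-1/\beta}\sum_{i=0}^Le^{-(1-1/\beta)\ell\Gamma_i}. \tag{9}$$

*Proof of Theorem 5.1(c).* Take every $b_i=\eta$, so that $\varphi_\beta(1-b_i)=0$. Since $\varphi(\eta)=\psi(\eta)<\gamma$, there are $\beta>1$ and $\kappa>0$ with $\varphi_\beta(\eta)\le\gamma-2\kappa$. Choose an integer $M\ge2$ with $\ln(1/\eta)\le\kappa M$. Set $n_1=\lfloor T/(pM^{L-1})\rfloor$ and $n_i=M^{i-1}n_1$.

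Then $\Gamma_0\ge\kappa n_1$, and $\Gamma_i\ge\kappa n_i$ for $i\ge1$. The sum in (9) is at most $Ce^{-(1-1/\beta)\kappa n_1}$. Hence $\mathsf{Risk}_L(T)\ge ce^{\kappa n_1}$, and $n_1\ge T/(pM^L)$. ∎

*Proof of Theorem 5.1(d).* Let $n=\lfloor T/p\rfloor$. Use the decoys $(i/L)z^{(n)}$ for $0\le i\le L$, the schedule $\Pi_t=\delta_0$, and $\beta=2$. The costs are at most $C+\ell n\ln(1/\eta)$, and we may take all radii equal to $c|\mu|^n/L$. Lemma 3.4 gives
$$1\le CL^2\,\mathsf{Risk}_L(T)^{1/2}e^{-(\gamma-\ln(1/\eta))\ell n/2}. \qquad ∎$$

*Proof of Theorem 5.1(e).* We first make every $\Gamma_i$ positive with $\gamma$ replaced by $\psi=\psi(\eta)$ and $\varphi_\beta$ by $\varphi$. Let $\kappa=\psi-\varphi(1/2)$, which is positive because $\eta<1/2<\alpha$.

Take $s_1=1$ and $b_1=1/2$. For $i\ge2$ take $b_i=\eta+s_i^{-2/3}$. The function $\varphi$ vanishes quadratically at $\alpha$ and has negative derivative at $\eta$. So as $s_i\to\infty$,
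$$s_i\varphi(1-b_i)\to0,\qquad s_i\big(\psi-\varphi(b_i)\big)\to\infty .$$
Choose $s_2,\dots,s_L$ in turn, so large that the first quantity is below $\kappa/L$ and the second exceeds $n_{i-1}\ln(1/\eta)+\kappa$. Then every $\Gamma_i$ is positive.

By continuity, this remains true for some $\beta>1$ and all $\gamma$ above some $\gamma_L\in(0,\psi)$. Multiplying all the $n_i$ by $\lfloor T/(pn_L)\rfloor$ multiplies every $\Gamma_i$ by the same factor. Now (9) gives exponential growth. ∎

**Remark 5.5.** With $L=1$ and $b_1=1/2$, inequality (9) shows that a single estimate has exponentially growing risk whenever $\gamma>\varphi(1/2)$. For $\eta<1/2$ this condition reads $2\sqrt{\eta(1-\eta)}>e^{-\gamma}$.

### 5.4 Putting Everything Together

*Proof of Theorem 1.1.* We first reduce an arbitrary target $V$ to a moment bound. Suppose $\mathbb E\operatorname{dist}(x_T,\Lambda)^q\le C$ for some $q>2$. Let $Y\ni0$ be a finite $\sqrt{V/2}$-net of the Euclidean ball of radius $u$. The list $\Lambda+Y$ has risk at most $V/2+Cu^{2-q}$, which is at most $V$ for a large constant $u$. Its size is $O(|\Lambda|)$.

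The four regimes now follow in order.

1. Apply Theorem 5.1(a).
2. Apply Theorem 4.1(a) with $L=1+(K-1)\log^*T$. Conversely, by Theorem 4.1(c), risk at most $V$ forces $\lg^{(h)}T=O(1)$. Hence $h\ge\log^*T-O(1)$ and $L\ge(K-1)\log^*T-O(1)$. For large $V$ no net is needed, which gives the last claim of Theorem 1.2.
3. Apply Theorem 5.1(b) with $n=1$. Conversely, by Theorem 5.1(c), risk at most $V$ forces $M^L=\Omega(T)$.
4. The lower bound is Theorem 5.1(d). For the upper bound, take a $1$-net of $\{z\in W:\|z\|\le\Delta_T\}$ that contains $0$ and has $e^{O(T)}$ points. Its error has bounded third moment by Lemma 3.1(b).

The list size is unbounded at $\gamma=\psi(\eta)>0$ by Theorem 5.1(e). It is unbounded at $\gamma=\ln(1/\eta)$ by Theorem 5.1(c), since $\ln(1/\eta)>\psi(\eta)$.

Finally, each filter makes polynomially many searches for a point of $W$. Since we use the maximum norm, whether a point qualifies depends only on the signs of $\mathrm{poly}(T)$ affine functions. One point from each face of their hyperplane arrangement can be found and tested with $T^{O(d)}$ arithmetic operations. The filters of Section 4 read only the last $O(\log T)$ measurements, so they need only $(\log T)^{O(d)}$ operations. ∎
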